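# Sample Width in Euclidean Space: Sharp Generalization Bounds in Every Dimension

Claude

*Autonomous unpublished manuscript*

**Abstract**

Anthony and Ratsaby bounded the amount by which generalization error can exceed width error, simultaneously for all binary functions on an interval. Their bound and its extensions have order $k^{-1/2}$, where $k$ is the number of sample points per ball of the given width. We find the large-sample limit of the smallest valid bound for every density on $\mathbb R^d$ and every target function. For uniform data it is asymptotic to $1/(2k)$ on the line, equals $\exp(-(a_*+o(1))k^{2/3})$ in the plane, and is asymptotic to $e^{-k}$ in every higher dimension. Under label noise, the worst-case excess error of width-error minimization likewise decays polynomially, as a stretched exponential, and exponentially. The proofs give sharp forms of two classical matching theorems: the Leighton–Shor rate has a limiting constant, and the Shor–Yukich matching radius equals the covering radius with probability tending to one.

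*Key words:* Sample width, Generalization error, Minimax matching, Learning algorithms

## 1 Introduction

### 1.1 How much is width worth?

Anthony and Ratsaby [2] proposed *width*, the distance from a point to the nearest change of sign, as a margin for binary functions. They proved that, with high probability, every function $h$ on an interval satisfies

$$L(h)\le L_\zeta^\gamma(h)+\epsilon,$$

where $L$ is generalization error and $L_\zeta^\gamma$ is width error. No hypothesis class is involved. They ended by asking about other domains.

Later answers rest on covering numbers or combinatorial dimensions [3, 4, 9]; optimal distribution-free rates for general partial concept classes are given in [23]. On a cube, covering gives $\epsilon$ of order $k^{-1/2}$, where $k$ is the average number of sample points in a ball of radius $\gamma$. A distribution on well-separated atoms shows that no distribution-free bound can do better.

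This paper asks what the smallest valid $\epsilon$ is when the data have a density. A function can exploit a fluctuation of the sample only by enclosing it in a decision boundary, and that boundary creates width errors. A region of diameter $r$ holds a fluctuation of order $r^{d/2}$, while its boundary has size of order $r^{d-1}$. Thus fluctuations win on the line, boundaries win from dimension three onwards, and the plane is critical. This comparison is due to Imry and Ma [10] in the theory of random magnets. We obtain the asymptotics of $\epsilon$, including the leading constants, in all three cases.

### 1.2 Notation

The domain $X$ is $\mathbb R^d$ or a flat torus. We write $|A|$ for volume, $v_d$ for the volume of the unit ball, and $A^\gamma=\{x:\operatorname{dist}(x,A)<\gamma\}$. Sets and functions are Borel. A nonnegative function or constant is identified with the measure having that density. The constants $c,C>0$ may change from line to line and, unless otherwise indicated, depend only on $d$.

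The width of $h:X\to\{-1,1\}$ at $x$ is $\omega_h(x)=h(x)\operatorname{dist}(x,\{h\ne h(x)\})$. For a sample $\zeta=((x_i,y_i))_{i\le m}$ drawn independently from $P$, put

$$L(h)=P\{h(x)\ne y\},\qquad L_\zeta^\gamma(h)=\frac1m\sum_{i=1}^m\mathbb I\{y_i\omega_h(x_i)<\gamma\}.$$

The smallest valid $\epsilon$ is the *gap*

$$\Gamma_\zeta(\gamma)=\sup_h\big(L(h)-L_\zeta^\gamma(h)\big),$$

where the supremum is over all binary functions. We set $k=mv_d\gamma^d$.

Let $P_y(A)=P(A\times\{y\})$, and let $\hat P_y$ be its empirical version. With $A_y=\{h=-y\}$,

$$L(h)-L_\zeta^\gamma(h)=\sum_{y=\pm1}\big(P_y(A_y)-\hat P_y(A_y^\gamma)\big).\tag{1}$$

## 2 A related problem: minimax matching

Identity (1) leads to the *deficiency* of two finite measures,

$$D_\gamma(\mu,\nu)=\sup_A\big(\mu(A)-\nu(A^\gamma)\big).$$

By Hall's theorem, when $\nu$ is finitely supported this is the mass of $\mu$ that must stay unmatched if mass can be matched only across distances less than $\gamma$. The same duality is used for adversarial classification in [5, 18]. We need three elementary facts.

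* **(D1)** $D_\gamma$ is nonincreasing in $\gamma$. Changing either measure changes $D_\gamma$ by at most the total variation norm of the change.
* **(D2)** If both measures are split among disjoint cubes, the sum of the deficiencies is at least $D_\gamma(\mu,\nu)$. It exceeds $D_\gamma(\mu,\nu)$ by at most the $\mu$-mass within $\gamma$ of the boundaries of the cubes.
* **(D3)** For every $A$, we have $\nu(A)-\mu(A^\gamma)\le D_\gamma(\mu,\nu)+\nu(X)-\mu(X)$.

For the second part of (D2), remove the boundary layers from near-optimal sets. For (D3), test the complement of $A^\gamma$.

Let $\Pi$ be a Poisson process of intensity $\lambda$ on $Q=[0,B]^d$, viewed as a counting measure. By (D1), (D2) and subadditivity, we may define

$$g_d(\lambda v_d)=\lim_{B\to\infty}\frac{\mathbb E D_1(\lambda 1_Q,\Pi)}{\lambda B^d}=\inf_{B>0}\frac{\mathbb E D_1(\lambda 1_Q,\Pi)}{\lambda B^d}.\tag{2}$$

The limit is the same on a torus, or with a fixed number of points. By (D1) and scaling, $g_d$ is nonincreasing and $k\mapsto kg_d(k)$ is Lipschitz.

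For $m$ uniform points, the *matching radius* $M_m$ is the infimum of those $\gamma$ for which the deficiency between the uniform and empirical measures vanishes. It is their $\infty$-Wasserstein distance. Leighton and Shor [14] proved that on the unit square it lies, with probability tending to one, between two positive multiples of $(\ln m)^{3/4}/\sqrt m$. Shor and Yukich [21] obtained the order $(\ln m/m)^{1/d}$ for $d\ge3$. See [22] for an exposition, [8] for other densities, and [7] for an application to classification. These results leave a constant factor undetermined.

**Theorem 1.**

(a) *There is $\sigma_*\in(0,\infty)$ such that, on the unit square and on the unit two-dimensional torus,*

$$\frac{\sqrt m\,M_m}{(\frac12\ln m)^{3/4}}\longrightarrow\sigma_*\quad\text{in probability.}$$

(b) *On the unit torus of dimension $d\ge3$, with probability tending to one, $M_m$ equals the covering radius $\rho_m=\max_x\min_i\operatorname{dist}(x,x_i)$.*

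Janson [11] proved that $mv_d\rho_m^d-\ln m-(d-1)\ln\ln m$ converges in distribution to a shifted Gumbel law. By (b), the same holds for $M_m$.

The closest earlier result to (a) that we know is due to Otto, Palmieri and Wagner [17]. They obtain a limiting constant for a linearized model, in which curves are graphs and length is replaced by Dirichlet energy. Ding and Wirth [6] found the corresponding exponent for the planar random-field Ising model. We prove Theorem 1 together with the main theorem.

## 3 The gap between generalization error and width error

### 3.1 The main theorem

**Theorem 2.**

(a) *Suppose that $P_1,P_{-1}$ have densities $p_1,p_{-1}$ on $\mathbb R^d$, and put $p_*=\max(p_1,p_{-1})$. Fix $k>0$ and let $m\to\infty$ with $mv_d\gamma^d=k$. Then*

$$\int p_*\,g_d(2^dkp_*)-o(1)\ \le\ \Gamma_\zeta(\gamma)\ \le\ \sum_y\int p_y\,g_d(kp_y)+o(1),$$

*where the error terms tend to zero in probability. If the labels are given by a target function, $\Gamma_\zeta(\gamma)$ converges in probability to the sum on the right.*

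(b) *For all $k>0$,*

$$\frac1{2k+1}\le g_1(k)\le\frac1{2k}.$$

*As $k\to\infty$, with $a_*=(\pi\sigma_*^2)^{-2/3}$,*

$$g_2(k)=\exp\big(-(a_*+o(1))k^{2/3}\big).$$

*For $d\ge3$ and all sufficiently large $k$,*

$$e^{-k}\le g_d(k)\le e^{-k}\big(1+e^{-ck^{1-1/d}}\big).$$

No smoothness is assumed of the densities or of the target. For uniform data on the unit cube and any target, the gap tends to $g_d(k)$. For arbitrary densities on the cube, the upper bound is $O(1/k)$, so the order $k^{-1/2}$ is never attained in the limit.

The quantity $\sum_y\int p_ye^{-kp_y}$ is the limiting probability that a new example has no sample point with the same label within distance $\gamma$. It is a missing mass in the sense of [15]. For $d\ge3$ and large local sample density, it accounts for the whole gap to first order.

Section 3.3 gives a finite-sample bound that holds for all $\gamma$ at once.

### 3.2 Proof of the main theorem

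#### Overview

Most of the work lies in part (b). The line reduces to a queue. For $d\ge3$, a flow removes the long-range fluctuations, and each remaining obstruction is shown to be much less likely than an empty ball. In the plane all scales contribute. There we prove an exact stretching inequality for polygons in white noise, which forces the constant to converge, and then transfer the result to samples.

#### The line

This is a classical finite-dam calculation; a two-sample analogue appears in [20]. Rescale and translate so that $\Pi$ has intensity one and a point at $t$ can be matched to $(t,t+k)$. Let $V_t\in[0,k]$ decrease at unit rate while positive, and jump to $\min(V_t+1,k)$ at each point of $\Pi$. Regard $V_t$ as a workload, served in order of arrival. This matches all time except idle time, so the deficiency is at most the idle time, up to end effects.

For the converse, take consecutive overflow times $s<s'$ with idle time between them, and let $t$ be the end of the last idle period before $s'$. Only points in $(s,t)$ can be matched to $(s+k,t)$, and all their work is done in that interval. Its deficiency therefore equals the idle time in $(s,s')$. Taking the union of these intervals gives $g_1(k)=\Pr(V=0)$, where $V$ has the stationary law.

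Put $O=(V+1-k)_+\in[0,1]$. Stationarity of the first moment gives $\mathbb EO=\Pr(V=0)$. Stationarity of the second gives

$$0=-2\mathbb EV+\mathbb E\big[(V+1-O)^2-V^2\big]=1-2k\,\mathbb EO-\mathbb EO^2.$$

Since $0\le O^2\le O$, the bounds on $g_1$ follow.

#### A flow

The next lemma is a discrete form of the Poisson-equation method used for matching in [1].

**Lemma 1.** *On the grid $(\mathbb Z/n\mathbb Z)^d$, $d\ge2$, there are numbers $K(e,z)$, indexed by edges and vertices, such that for all functions $\phi,\chi$ on the vertices,*

$$\sum_z\phi(z)(\chi(z)-\bar\chi)=\sum_e\nabla\phi(e)J(e),\qquad J(e)=\sum_zK(e,z)\chi(z).$$

*Here $\bar\chi$ is the mean of $\chi$. We have $|K|\le C$, and $\sum_zK(e,z)^2$ is at most $C$ if $d\ge3$ and at most $C\ln n$ if $d=2$.*

**Proof.** Take $J=\nabla\psi$, where $-\Delta\psi=\chi-\bar\chi$, and sum by parts. The Fourier multiplier of $\chi\mapsto J$ has modulus at most $C/|\theta|$ at each nonzero frequency $\theta\in[-\pi,\pi]^d$. Fourier inversion and Parseval's identity give the bounds. □

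#### Three or more dimensions

**Proposition 1.** *Let $d\ge3$. Let $\Pi$ consist of $m$ independent uniform points on a torus of side $B$, and put $\lambda=m/B^d$ and $k=\lambda v_d$. Let $U_\gamma$ be the set of points at distance at least $\gamma$ from all points of $\Pi$. If $B$ and $k$ are sufficiently large, there is a random variable $Y\ge0$ with*

$$\mathbb EY+\Pr(Y>0)\le B^d\exp(-k-ck^{1-1/d})$$

*such that, for all $\gamma\in[1,2]$,*

$$\lambda|U_\gamma|\le D_\gamma(\lambda,\Pi)\le\lambda|U_\gamma|+Y.$$

**Proof.** The lower bound comes from $A=U_\gamma$. For the upper bound, note that $\mathbb Ee^{\Pi(f)}\le\exp(\lambda\int(e^f-1))$, so the Poisson forms of the Chernoff and Bernstein inequalities apply. Write $\Xi(f)=\lambda\int f-\Pi(f)$. We choose a small $\eta$, then a large $R$, then a small $s$, and finally the lower bounds on $B$ and $k$.

Given $A$, divide it into *classes* according to the components of $A^\gamma$. The quantity $\lambda|A|-\Pi(A^\gamma)$ is additive over classes.

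*Step 1: classes of diameter at most $\eta$.* Those whose neighborhoods contain no sample point lie in $U_\gamma$, and together contribute at most $\lambda|U_\gamma|$.

Any other such class $A_i$, of diameter $\rho$, contributes positively only if $1\le\Pi(A_i^\gamma)<k\rho^d$. Fix a $1/k$-net of the torus with at most $CB^dk^d$ points. Within $1/k$ of $A_i$ there are then two net points whose distance $\rho'$ satisfies $k^{-1/d}/3\le\rho/3\le\rho'\le2\eta$. The balls of radius $1-1/k$ about them together contain at most $k(3\rho')^d$ sample points.

The expected number of points in these two balls lies between $k(1+c\rho')$ and $2k$. For a fixed pair, Chernoff's inequality bounds the probability of this event by

$$\exp\big(-k-ck\rho'+Ck\rho'^d\ln(1/\rho')\big)\le\exp(-k-c'k^{1-1/d}),$$

provided that $\eta$ is small. There are at most $CB^dk^{2d}$ pairs. Distinct classes give distinct pairs, and each class contributes at most $k$. Let $Y_1$ be $k$ times the number of pairs for which the event occurs.

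*Step 2: removing the long range.* Divide the torus into equal cubic *blocks* of side between $R$ and $2R$. Divide these into equal cubic *cells* of diameter between $s/2$ and $s$. Let $E$ be the union of the closed cells meeting the remaining classes, and put $r=1-s$ and $\Lambda=E^r\setminus E$. These classes contribute at most $\lambda|E|-\Pi(E^r)$.

Any two points of a class are joined within the class by a chain with steps shorter than $4$. Hence, for $s\le\eta/6$,

$$\text{every point of $E$ has another point of $E$ at a distance in }[\eta/3,5].\tag{3}$$

Let $\phi$ be the indicator of the union of the blocks that are more than half filled by $E$. If $H$ is a block, or a cube of $2^d$ blocks, the $L^1$ Poincaré inequality applied to $(1-\operatorname{dist}(\cdot,E)/r)_+$ gives

$$\min(|H\cap E|,|H\setminus E|)\le CR\,|\Lambda\cap H|.\tag{4}$$

In particular, if $\phi$ differs on two touching blocks, then $\Lambda$ has volume at least $cR^{d-1}$ in a cube of $2^d$ blocks containing both.

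Apply Lemma 1 to the values of $\Xi$ on the blocks, which sum to zero. With $J_0=\lambda R^{d-5/4}$, Bernstein's inequality gives

$$\Pr(|J(e)|>J_0)\le2\exp(-c\lambda R^{d-5/2})\le2e^{-3k}$$

for large $R$. Put $Y_2=\sum_e(|J(e)|-J_0)_+$. Integrating the tail gives $\mathbb EY_2+\Pr(Y_2>0)\le B^de^{-2k}$.

At most $C|\Lambda|R^{1-d}$ edges have $\nabla\phi\ne0$. Thus $\Xi(\phi)\le\delta\lambda|\Lambda|+Y_2$, where $\delta=CR^{-1/4}$. With $f=1_{E^r}-\phi$, we obtain

$$\lambda|E|-\Pi(E^r)\le\Xi(f)-(1-\delta)\lambda|\Lambda|+Y_2.\tag{5}$$

*Step 3: clusters.* A block that misses $\Lambda$ lies inside $E$ or outside $E^r$, so $f$ vanishes on it. Group the other blocks into clusters by joining blocks that touch. Apart from $Y_2$, the right side of (5) is the sum over clusters $\mathcal C$ of

$$Z=\Xi(f1_{\mathcal C})-(1-\delta)\lambda\ell,\qquad \ell=|\Lambda\cap\mathcal C|.$$

Each block meeting $\Lambda$ is within distance one of a cell whose interior lies in $\Lambda$. So a cluster of $n$ blocks has $\ell\ge cs^dn$. By (4), $\int_{\mathcal C}f^2\le CR\ell$. With $t=c/R$, it follows that

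$$\mathbb Ee^{tZ}\le\exp(-c\lambda\ell/R).\tag{6}$$

If $\ell\ge R^{3/2}$, this is at most $e^{-3k}$.

Suppose instead that $\ell<R^{3/2}$. The cluster then has boundedly many blocks, so for large $B$ we may regard it as lying in $\mathbb R^d$. Since $R^{3/2}<cR^{d-1}$, the function $\phi$ is constant on $\mathcal C$ and all blocks touching it. There are two cases.

* If $\phi=0$, the surrounding blocks miss $E^r$. Put $F=E^r\cap\mathcal C$ and $a=|E\cap\mathcal C|$. Then $F\supseteq(E\cap\mathcal C)^r$ has volume $a+\ell$, and $Z=\lambda(a+\delta\ell)-\Pi(F)$.
* If $\phi=1$, the surrounding blocks lie in $E$. Put $F=\mathcal C\setminus E^r$ and $a=|F|$. Then $|F^r|\le a+\ell$, and $Z=\Pi(F)-\lambda(a+(1-\delta)\ell)$. We may assume $a>0$, since otherwise $Z\le0$ almost surely.

Put $V=a+\ell$ and $b=v_dr^d$. In both cases the Brunn–Minkowski inequality gives $V^{1/d}\ge a^{1/d}+b^{1/d}$.

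The Chernoff exponent for a count of mean $\lambda y$ to deviate to $\lambda x$ is $\lambda I(x,y)$, where

$$I(x,y)=x\ln(x/y)-x+y\ge(\sqrt x-\sqrt y)^2.$$

Both $\sqrt V-\sqrt{a+\delta\ell}$ and $\sqrt{a+(1-\delta)\ell}-\sqrt a$ are at least $(1-\sqrt\delta)(\sqrt V-\sqrt a)$. So in both cases the exponent for $Z>0$ is at least

$$\lambda(1-\sqrt\delta)^2(\sqrt V-\sqrt a)^2.$$

Because $d\ge3$, the function $(a^{1/d}+b^{1/d})^{d/2}-\sqrt a$ increases strictly from its value $\sqrt b$ at $a=0$. Thus $\sqrt V-\sqrt a$ exceeds $\sqrt b$ by a fixed factor when $a$ is bounded away from zero. For small $a$, in the first case (3) gives $V\ge(1+c\eta)b$. In the second case $a+(1-\delta)\ell\ge v_d/2$, so $I$ tends uniformly to infinity as $a\to0$.

Consequently there is $\kappa=\kappa(\eta,d)\in(0,1)$ such that the exponent is at least $(1+\kappa)k$ whenever $\delta$ and $s$ are small enough. The Chernoff parameter $t$ is bounded below in terms of $R$ and $s$, because $V$ is bounded above.

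*Step 4: summation.* The variable $Z$ is determined by $\mathcal C$ and by the cells of $E$ in the blocks touching it. There are at most $B^dC_1^n$ possibilities with $n$ blocks, where $C_1$, and $c_1$ below, depend on $R$ and $s$. Let $Y_3$ be the sum of $Z_+$ over all possibilities arising from sets that satisfy (3). Both $\Pr(Z>0)$ and $t\,\mathbb EZ_+$ are at most $\mathbb Ee^{tZ}$. By Step 3, for large $k$,

$$\mathbb EY_3+\Pr(Y_3>0)\le B^d\sum_{n\ge1}C_1^{n+1}e^{-\max\{(1+\kappa)k,\ c_1kn\}}\le B^de^{-(1+\kappa/2)k}.$$

Take $Y=Y_1+Y_2+Y_3$. □

Letting $B\to\infty$ with $k$ fixed proves Theorem 2(b) for $d\ge3$, since $\mathbb E|U_1|/B^d\to e^{-k}$.

For Theorem 1(b), rescale so that $k=\ln m$. Then $\Pr(Y>0)\to0$, and Janson's theorem puts the rescaled covering radius in $(1,2)$ with probability tending to one. When $Y=0$ and the radius lies in this interval, the deficiency is positive below the covering radius and zero above it.

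#### Polygons in white noise

Let $W$ be white noise on $\mathbb R^2$. For a polygonal path $\alpha$, close it with its chord, let $w_\alpha$ be the winding number, and put $W(\alpha)=\int w_\alpha\,dW$. For any closed curve of length $\ell$, the isoperimetric inequality gives

$$\|w\|_1\le\|w\|_2^2\le\ell^2/4\pi.\tag{7}$$

The variable $W(\alpha)$ is a sum of values of $W$ on oriented triangles. By Kolmogorov's criterion, we may take these values to be Hölder continuous of exponent $1/3$ in the vertices. On a bounded set the Hölder constant has Gaussian tails, by Fernique's theorem.

Let $\Phi_N(x,y,\ell)$ be the maximum of $W(\alpha)$ over paths from $x$ to $y$ with at most $N$ edges and length at most $\ell$. Write

$$G_N(\ell,s)=\mathbb E\Phi_N(x,y,\ell),\qquad s=|x-y|.$$

This function is nonnegative and homogeneous of degree one in $(\ell,s)$.

**Lemma 2.** *Let $T\ge1$ and $N\le e^T$. There is a random variable $Z$, with $\mathbb EZ\le C\sqrt T$ and $\Pr(Z>C\sqrt T)\le e^{-2T}$, such that*

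$$|\Phi_N(x,y,\ell)-G_N(\ell,|x-y|)|\le Z(\ell+e^{-2T})$$

*for all $x,y$ in the unit disc and all $\ell$ with $|x-y|\le\ell\le1$.*

**Proof.** By (7) and Gaussian concentration, $(\Phi_N-G_N)/\ell$ is subgaussian with an absolute constant. This gives the assertion on an $\eta$-net of the five-dimensional parameter set, where $\eta=e^{-18T}$.

Now change $x$, $y$ and $\ell$ by at most $\eta$ each. After we move the endpoints of an admissible path, it is too long by at most $3\eta$. Let $\varepsilon$ be its length minus its chord length. By Stewart's theorem, each vertex is within $C\sqrt\varepsilon$ of the point at the same proportional position on the chord. Move each vertex a fraction $\min(1,3\eta/\varepsilon)$ of the way to that point. By convexity of length the path is now admissible, and each vertex has moved by at most $C\sqrt\eta$. Thus $\Phi_N$ changes by at most $CN\eta^{1/6}\le Ce^{-2T}$ times the Hölder constant. Taking expectations controls the change in $G_N$. □

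Stretching perpendicular to the chord is an exact symmetry of the linearized model of [17]. For Euclidean length it is not a symmetry, but one inequality survives, even for paths that turn back.

**Lemma 3.** *The function $\varepsilon\mapsto\varepsilon^{-1/4}G_N(1+\varepsilon,1)$ is nondecreasing on $(0,\infty)$.*

**Proof.** Place the chord on the horizontal axis and stretch vertically by $\sqrt\theta$, where $\theta\ge1$. An edge of length $r$ and signed horizontal displacement $a$ acquires length

$$\sqrt{a^2+\theta(r^2-a^2)}\le a+\theta(r-a),$$

as one checks by squaring. Summing, a path of length at most $1+\varepsilon$ acquires length at most $1+\theta\varepsilon$. Areas are multiplied by $\sqrt\theta$, so the process $W$ is multiplied in law by $\theta^{1/4}$. Hence $\theta^{1/4}G_N(1+\varepsilon,1)\le G_N(1+\theta\varepsilon,1)$. □

Put $S(T)=G_{\lfloor e^T\rfloor}(1,0)$ and $\bar S(T)=\sup_{0\le s\le1}G_{\lfloor e^T\rfloor}(1,s)$.

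**Proposition 2.** *As $T\to\infty$, both $S(T)/T^{3/4}$ and $\bar S(T)/T^{3/4}$ converge to the same finite limit $\sigma_*\ge0$.*

**Proof.** For large $T$, set

$$n=\lfloor T^{1/40}\rfloor,\qquad N=\lfloor e^{T/n}\rfloor-2,\qquad \kappa=n^{1/4}G_N\Big(1+\frac1{4n},1\Big).$$

We bound $\kappa$ in terms of $S(T)$, and then bound $\bar S(T')$ in terms of $\kappa$ for larger $T'$.

*Building a polygon.* Put $l_j=(j/n)^{1/4}$. Begin with an out-and-back segment from the origin, of total length $l_1$. At step $j=1,\dots,n-1$, replace each edge $xy$ by a path attaining $\Phi_N(x,y,|x-y|l_{j+1}/l_j)$. Add an out-and-back segment to that path if necessary, so that it uses its full allowance of length. This does not affect $W$. The final polygon has length one and at most $(N+2)^n\le e^T$ edges.

We have $l_{j+1}/l_j-1\ge1/(4(j+1))\ge1/(4n)$. By Lemmas 2 and 3, step $j$ increases $W$ by at least

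$$\kappa\,l_j(j+1)^{-1/4}-2Z\ \ge\ \kappa n^{-1/4}\frac j{j+1}-2Z.$$

Summing and taking expectations gives

$$S(T)\ge\kappa n^{3/4}\Big(1-\frac{1+\ln n}n\Big)-Cn\sqrt T.\tag{8}$$

*Taking a path apart.* For all $0\le s\le\ell$,

$$G_N(\ell,s)\le\kappa(\ell^4-s^4)^{1/4}+10nS(T)(\ell-s).\tag{9}$$

Indeed, if $\ell-s\le s/(4n)$, Lemma 3 bounds the left side by $\kappa(4s^3(\ell-s))^{1/4}$, which is at most the first term. Otherwise $\ell\le5n(\ell-s)$, and closing the path gives $G_N(\ell,s)\le2\ell S(T)$.

Let $T^{43/40}\le T'\le T^{47/40}$ and $n'=\lceil T'/\ln N\rceil$. Take any path from the origin of length at most one with $N^{n'}$ edges, some of which may be degenerate. Let $\alpha_j$ be the path through every $N^{n'-j}$th vertex, and let $q_j$ be its length. Then $W(\alpha_0)=0$.

The difference $W(\alpha_j)-W(\alpha_{j-1})$ is a sum of values of $W$ on paths with $N$ edges. Their lengths $\ell_i$ sum to $q_j$, and their chord lengths $s_i$ sum to $q_{j-1}$. The triangle inequality for the $4$-norm, and Hölder's inequality, give respectively

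$$\sum_i(\ell_i^4-s_i^4)^{1/4}\le(q_j^4-q_{j-1}^4)^{1/4},\qquad\sum_{j=1}^{n'}(q_j^4-q_{j-1}^4)^{1/4}\le n'^{3/4}.$$

Apply Lemma 2 with parameter $2T'$, and then (9). The terms $\ell_i-s_i$ telescope over the levels, so

$$\bar S(T')\le\kappa n'^{3/4}+10nS(T)+Cn'\sqrt{T'}.\tag{10}$$

*Convergence.* We have

$$n'=\frac{nT'}{T}\big(1+O(T^{-1/40})\big),\qquad n(T/T')^{3/4}\le T^{-1/32},\qquad n'T'^{-1/4}=O(T^{-1/20}).$$

So (8) and (10) yield

$$1+\frac{\bar S(T')}{T'^{3/4}}\le\Big(1+\frac{S(T)}{T^{3/4}}\Big)\big(1+CT^{-1/50}\big).$$

Since $(43/40)^2<47/40$, every number above $T^{43/40}$ can be reached from $T$ by a sequence of such steps. Along any such sequence the errors sum to $O(T^{-1/50})$. Using $S\le\bar S$, we obtain

$$1+\limsup_{T'\to\infty}\frac{\bar S(T')}{T'^{3/4}}\le\Big(1+\frac{S(T)}{T^{3/4}}\Big)\big(1+O(T^{-1/50})\big).$$

The left side is therefore finite. Taking the lower limit in $T$ completes the proof. □

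#### From white noise to planar samples

Fix $\sigma>0$, on which constants may now depend, and let $T\to\infty$. Let $Q$ be a square of side $B=e^T$, and let $\Pi$ be a Poisson process on $Q$ of intensity $\lambda\sim\sigma^2T^{3/2}$. Call an event *very likely* if its probability is $1-O(B^{-2})$.

Divide $Q$ into square tiles of side $u\sim T^{-1/8}$. Let $\nu$ spread the mass of $\Pi$ uniformly within each tile, and let $\xi$ be the density of $\nu-\lambda$. An *$\ell$-loop* is a closed curve in $Q$ consisting of a piecewise smooth arc of length $\ell$ and at most three segments of total length at most $2\ell$. As before, $w$ denotes winding number.

**Lemma 4.** *Fix $\beta\in(0,1)$. The following are very likely, with error terms that are uniform over loops.*

1. $\sup|\xi|=o(\lambda)$.
2. *Every $\ell$-loop has $|\int w\xi|\le(\sigma_*/\sigma+o(1))\lambda\ell$. If $\ell\le B^\beta$, then $\sigma_*$ may be replaced by $\beta^{3/4}\sigma_*$.*
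3. *Some closed polygon through the center of $Q$, with at most $B/T$ edges and length at most $B/4$, has $\int w\xi\ge(\sigma_*/\sigma-o(1))\lambda B/4$.*

**Proof.** The tile counts have mean of order $T^{5/4}$, so Bernstein's inequality gives the first claim.

We next couple $\Pi$ with $W$ so that, very likely, every closed polygon in $Q$ of length $O(\ell)$ with $O(\ell/u)$ edges satisfies

$$\int w\xi=\sqrt\lambda\int w\,dW+o(\lambda\ell).\tag{11}$$

By the theorem of Komlós, Major and Tusnády [12], a Poisson variable of mean $\mu\ge2$ can be coupled with a normal variable of the same mean and variance so that they differ by more than $C\ln\mu+x$ with probability at most $Ce^{-cx}$. Do this independently in each tile $q$, and extend the normal variables to a white noise. Then

$$\Pi(q)-\lambda u^2=\sqrt\lambda\,W(q)+\chi(q),$$

where the $\chi(q)$ are independent and centered, with subexponential norm $O(\ln T)$.

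Apply Lemma 1 to $\chi$, identifying opposite sides of $Q$. By Bernstein's inequality it is very likely that $\max_e|J(e)|\le CT\ln T$ and $|\bar\chi|\le CTu/B$. The tile averages $\phi$ of $w$ satisfy $\sum_e|\nabla\phi(e)|\le C\ell/u$ and, by (7), $\sum_q|\phi(q)|\le C\ell B/u^2$. So $\chi$ contributes $O(\ell T^{9/8}\ln T)=o(\lambda\ell)$ to $\int w\xi$.

Within one tile, $w$ is a constant plus a signed sum of indicators of triangles, whose number is at most a constant times the number of edges meeting the tile. To see this, close each piece of the polygon along the boundary of the tile and triangulate. By Gaussian concentration it is very likely that $|W|\le Cu\sqrt T$ on all triangles in all tiles. There are $O(\ell/u)$ incidences between edges and tiles. Thus averaging $W$ over tiles changes $\sqrt\lambda\int w\,dW$ by $O(\ell\sqrt{\lambda T})=o(\lambda\ell)$. This proves (11).

Now use Lemma 2 with parameter $2T$, taking $4B$ as the unit of length. Together with Proposition 2 and (11), it gives the third claim.

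For the second claim, loops with $\ell\le u$ are covered by the first claim and (7). If $u<\ell\le B$, inscribe in the arc a path with $\lceil\ell/u\rceil$ edges, at equal steps of arc length. By (7) this changes $\int w\xi$ by $o(\lambda\ell)$. Lemma 2, applied to the path and its reversal, bounds $|W|$ on it by

$$\ell\,\bar S(\ln(2B/u))+O(\ell\sqrt T)=(\sigma_*+o(1))T^{3/4}\ell.$$

If $\ell\le B^\beta$, we may replace $B$ by $B^\beta$ on the left. The chord and the closing segments add at most two triangles, each contributing $O(\ell\sqrt T)$ by Lemma 2 with $N=2$.

If $\ell>B$, first cut the arc into $\lceil\ell/B\rceil$ equal pieces and treat each in this way. The remaining polygon is a sum of $O(\ell/B)$ triangles, each contributing $O(B\sqrt T)$. In every case (11) gives the claim. □

**Proposition 3.**

(a) *If $\sigma>\sigma_*$, it is very likely that $D_1(\lambda'1_Q,\Pi)=0$, where $\lambda'=\Pi(Q)/B^2$.*

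(b) *If $\beta^{3/4}\sigma_*<\sigma<\sigma_*$ with $\beta>0$, it is very likely that some set $A$ within $B/4$ of the center of $Q$ satisfies*

$$\lambda|A|-\Pi(A^1)\ge B^\beta\qquad\text{or}\qquad\Pi(A)-\lambda|A^1|\ge B^\beta.$$

**Proof.** (a) It is very likely that $|\lambda'-\lambda|\le C\sqrt{\lambda T}/B$. Since $\|w\|_1\le CB\ell$, the first two claims of Lemma 4 then also hold for $\nu-\lambda'$.

Take all neighborhoods within $Q$. Given $A\subseteq Q$, let $E$ be the union of the tiles meeting it, and put $r=1-3u$ and $V=|E^r\setminus E|$. Then $\Pi(A^1)\ge\nu(E^r)$. By the coarea formula, for some $t\in(0,r)$ the boundary of $E^t$ inside $Q$ has length at most $V/r$.

This boundary consists of finitely many closed curves and arcs with both ends on $\partial Q$. Closing each arc the shorter way round $\partial Q$ makes it a loop. The sum of the resulting winding numbers differs from $1_{E^t}$ by a constant on $Q$, and $\nu-\lambda'$ has total mass zero. Hence

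$$\begin{aligned}\nu(E^r)-\lambda'|E|&=\big(\nu(E^t)-\lambda'|E^t|\big)+\nu(E^r\setminus E^t)+\lambda'|E^t\setminus E|\\&\ge\big(1-\sigma_*/\sigma-o(1)\big)\lambda V\ \ge\ 0.\end{aligned}$$

(b) Take the polygon given by Lemma 4, and put $r=1+3u$. For $j\in\mathbb Z$, let

$$E_j=\{w\ge j\},\qquad V_j=|E_j^r\setminus E_j|,\qquad\delta_j=\int\big(1_{E_j}-\mathbb I\{j\le0\}\big)\xi-\lambda V_j.$$

The winding number increases only when an edge is crossed from right to left. For an edge of length $s$, the points from which this can happen within distance $r$ have area at most $rs+\pi r^2$. Therefore

$$\sum_jV_j=\int\Big(\sup_{|z-x|<r}w(z)-w(x)\Big)dx\le(1+o(1))B/4.$$

Since $w=\sum_j(1_{E_j}-\mathbb I\{j\le0\})$, it follows that $\sum_j\delta_j\ge c\lambda B$.

Suppose that $V_j\le B^\beta$. By the coarea formula, some $E_j^t$ with $0<t<r$ is bounded by closed curves of total length at most $V_j$. The first two claims of Lemma 4 then give

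$$\delta_j\le(\beta^{3/4}\sigma_*/\sigma-1+o(1))\lambda V_j\le0.$$

There are at most $B^{1-\beta}$ other indices, so some $\delta_j\ge c\lambda B^\beta\ge B^\beta$.

If $j\ge1$, then $\delta_j=\nu(E_j)-\lambda|E_j^r|$, and the union of the tiles meeting $E_j$ satisfies the second inequality. If $j\le0$, let $A$ be the complement of $E_j^r$. Then $\delta_j=\lambda|A|-\nu(Q\setminus E_j)\le\lambda|A|-\Pi(A^1)$. □

To prove Theorem 1(a), take $\gamma=\sigma(\frac12\ln m)^{3/4}/\sqrt m$ and rescale by $B=1/\gamma$. Then $\lambda=m/B^2\sim\sigma^2T^{3/2}$. The event $\Pi(Q)=m$ has probability of order $m^{-1/2}$, which is much larger than $B^{-2}$, so we may condition on it. By Proposition 3 and (D3), with probability tending to one, $M_m\le\gamma$ if $\sigma>\sigma_*$ and $M_m\ge\gamma$ if $\sigma<\sigma_*$.

Both conclusions also hold on the torus, since distances there are no larger and the sets in (b) avoid the boundary. The Leighton–Shor lower bound quoted in Section 2 shows that $\sigma_*>0$.

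Next, for large $\lambda$, choose $T=(\lambda/\sigma^2)^{2/3}$. If $\sigma>\sigma_*$, part (a) and (D1) give

$$\frac{\mathbb ED_1(\lambda1_Q,\Pi)}{\lambda B^2}\le\frac1{B\sqrt\lambda}+O(B^{-2}),\tag{12}$$

so $g_2(\pi\lambda)\le e^{-T}$ by (2).

If $\beta^{3/4}\sigma_*<\sigma<\sigma_*$, tile a much larger square with copies of $Q$, and take the union of the sets of each kind given by (b). By (D3) and (2),

$$2\lambda B^2g_2(\pi\lambda)\ge(1-o(1))B^\beta.$$

Letting $\sigma\to\sigma_*$ and $\beta\to1$ gives $-\ln g_2(\pi\lambda)\sim(\lambda/\sigma_*^2)^{2/3}$. This completes Theorem 2(b).

#### Final steps

It remains to prove Theorem 2(a). Changing one example changes the gap by at most $1/m$, so by McDiarmid's inequality it is enough to consider expectations. We may also use a Poisson number of examples, each of weight $1/m$, at an expected cost of $O(m^{-1/2})$.

For integrable $p\ge0$ and a Poisson process $\Pi_{mp}$ of intensity $mp$,

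$$\frac1m\,\mathbb ED_\gamma(mp,\Pi_{mp})\longrightarrow\int p\,g_d(kp).\tag{13}$$

For step functions on finitely many cubes, this follows from (2) and (D2). Both sides are Lipschitz in $p\in L^1$, uniformly in $m$, so it holds in general. The upper bound now follows from (1).

The expected gap is likewise Lipschitz in the two densities. For the lower bounds we may therefore assume that they are step functions on common cubes, and ignore the vanishing mass within $2\gamma$ of the boundaries of the cubes.

If there is a target function, we may assume that each cube carries a single label $y$. In that cube, let $h=-y$ on a set attaining the deficiency, and let $h=y$ elsewhere. This attains the upper bound in the limit.

In general, consider a cube $Q$ in which, say, $p_1\ge p_{-1}$. Using only the positive examples, choose $A\subseteq Q$ to maximize $p_1|A|-\hat P_1(A^{2\gamma})$. Let $h=-1$ on $A^\gamma\cap Q$ and $h=1$ on the rest of $Q$. The cube contributes at least $p_{-1}|Q|+(p_1-p_{-1})|A|$ to $L(h)$.

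Its width errors are among the positive examples in $A^{2\gamma}$ and the negative examples outside $A$. By independence, the latter have expected weight $p_{-1}(|Q|-|A|)$ given the positive examples. So the cube contributes at least $\mathbb E[p_1|A|-\hat P_1(A^{2\gamma})]-o(1)$ to the expected gap. Now apply (13) at radius $2\gamma$. □

### 3.3 A special case: bounded densities

When both class densities are bounded above and below, the three rates hold for every sample size. Put

$$\psi_1(k)=1/k,\qquad\psi_2(k)=e^{-k^{2/3}},\qquad\psi_d(k)=e^{-k}\quad(d\ge3).$$

**Theorem 3.** *On the unit torus, suppose that $0<a\le p_y\le b$ for both labels. There are $c,C>0$, depending only on $a,b,d$, with the following property. For $m\ge3$ and $\delta\in(0,1/2)$, with probability at least $1-\delta$, all binary functions $h$ and all $\gamma\in(0,1]$ satisfy*

$$L(h)\le L_\zeta^\gamma(h)+C\psi_d(cm\gamma^d)+C\sqrt{\frac{\ln((\ln m)/\delta)}m}.$$

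**Proof.** We first show that a uniform Poisson process of intensity $m$ satisfies

$$\frac1m\,\mathbb ED_\gamma(m,\Pi_m)\le C\psi_d(ck)+Cm^{-1/2}.\tag{14}$$

This is trivial for bounded $k$, and by (D1) we may always decrease $\gamma$.

* For $d\ge3$, decrease $\gamma$ to a small constant if necessary, and use Proposition 1.
* For $d=1$, the stationary queue gives the bound $1/(2k)+O(k/m)$. Decrease $k$ to $\sqrt m$ if necessary.
* For $d=2$, rescale to radius one and let $T=(\lambda/4\sigma_*^2)^{2/3}$. If $1/\gamma\ge e^T$, tile with squares of side between $e^T/2$ and $e^T$, and use (12). Otherwise decrease $\gamma$ until $1/\gamma=e^T$, at which point (12) is $O(m^{-1/2})$.

Now let $a\le p\le b$. Use a grid of cells of diameter comparable to, and less than, $\gamma/2$. Given $A$, let $E_0$ be the union of the cells meeting it, and let $E\subseteq A^\gamma$ be the union of the cells touching $E_0$. Let $F$ consist of the points at distance at least $\theta\gamma$ from the complement of $E$. For small $\theta$ we have $|E\setminus F|\le C\theta|E\setminus E_0|$, so we may fix $\theta=\theta(a,b,d)$ with $b|E\setminus F|\le a|E\setminus E_0|$. Then

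$$m\int_Ap-\Pi_{mp}(A^\gamma)\le\Big(m\int_Ep-\Pi_{mp}(E)\Big)-mb|E\setminus F|.$$

Add an independent centered Poisson process of intensity $m(b-p)$ to the centered process in parentheses. By Jensen's inequality, this can only increase the expected supremum over $A$. The right side becomes

$$mb|F|-\Pi_{mb}(E)\le D_{\theta\gamma}(mb,\Pi_{mb}).$$

Hence (1) and (14) give $\mathbb E\Gamma_\zeta(\gamma)\le C\psi_d(ck)+Cm^{-1/2}$.

Finally, as in the sieve argument of [2], apply McDiarmid's inequality at the $O(\ln m)$ dyadic values of $\gamma$ with $m\gamma^d\ge1$, and use monotonicity in $\gamma$. For smaller $\gamma$ the assertion is trivial. □

## 4 Consequences for learning algorithms

### 4.1 Width-error minimization

Let $\hat h$ be any measurably chosen minimizer of $L_\zeta^\gamma$ over all binary functions. One can be computed from a minimum vertex cover of the graph joining oppositely labeled examples at distance less than $2\gamma$, as in [9]. Consistency of a regularized version is proved in [13], and the geometric accuracy of adversarially trained classifiers is studied in [16]. The next result measures how quickly width removes overfitting. We write $L^*$ for the Bayes error.

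**Theorem 4.** *Fix $k\ge1$ and let $m\to\infty$ with $mv_d\gamma^d=k$. If $x$ has density $f$ on $\mathbb R^d$, then, whatever the conditional distribution of the labels,*

$$\limsup\ \mathbb EL(\hat h)\le L^*+3\int f\,g_d(kf/2).$$

*Conversely, there is a distribution with $x$ uniform on the unit cube for which every such algorithm has*

$$\liminf\ \mathbb EL(\hat h)\ge L^*+c\,g_d(2^{d-1}k)^3.$$

For uniform data, the worst-case limiting excess error is thus $k^{-\Theta(1)}$ on the line, $\exp(-\Theta(k^{2/3}))$ in the plane, and $\exp(-\Theta(k))$ for $d\ge3$. By comparison, a majority vote among $k$ neighbors has excess error of order $k^{-1/2}$ in every dimension when the label bias is of order $k^{-1/2}$.

**Proof.** Let $t$ be a Bayes classifier. Approximating $\{t=1\}$ by finite unions of cubes shows that $\mathbb EL_\zeta^\gamma(\hat h)\le L^*+o(1)$. We bound width error from below for all $h$ at once, again treating the sample as Poisson. Put $X_y=\{t=y\}$ and $A_y=\{h=-y\}$.

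The examples in $X_y$ labeled $y$ have density $p_*$. Their width errors have weight at least $\int_{X_y\cap A_y}p_*$ minus their deficiency.

Now consider the examples in $X_y$ labeled $-y$. Those that are not width errors form a set whose $\gamma$-neighborhood lies in $A_y$. Add independent points to raise the density of these examples to $f/2$. By (D3), that set has weight at most $\int_{X_y\cap A_y}f/2$, plus the deficiency of the enlarged process, plus $o(1)$.

The examples disagreeing with $t$ have total weight $L^*+o(1)$, and $L(h)-L^*=2\int_{h\ne t}(p_*-f/2)$. By (13),

$$L_\zeta^\gamma(h)\ge L^*+\tfrac12\big(L(h)-L^*\big)-\int p_*\,g_d(kp_*)-\int\tfrac f2\,g_d(kf/2)-o(1),$$

where the last term is independent of $h$ and has expectation tending to zero. Since $f/2\le p_*\le f$ and $g_d$ is nonincreasing, the upper bound follows.

For the lower bound, let $\theta=g_d(2^{d-1}k)/2$ and $P(y=1\mid x)=1/2+\theta/4$. With fair labels, $L(h)=1/2$ for every $h$, so Theorem 2(a) gives a minimum width error of at most $1/2-\theta+o(1)$. Introducing the bias changes a fraction $\theta/4+o(1)$ of the labels. Positive examples then form a fraction $1/2+\theta/4+o(1)$ of the sample. So negative examples on which $\hat h$ makes no width error form a fraction at least $\theta/2-o(1)$.

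Divide the cube into equal cells of diameter between $\gamma/2$ and $\gamma$, the upper bound being strict. A cell containing one of these negative examples lies in $\{\hat h=-1\}$. The cell counts $n_q$ satisfy $\mathbb E\sum_q(n_q/m)^2/|q|\le C$, because $k\ge1$. By the Cauchy–Schwarz inequality, $\{\hat h=-1\}$ has expected volume at least $c\theta^2-o(1)$ in the cube. The excess error is $\theta/2$ times this volume. □

### 4.2 Model selection

Anthony and Ratsaby suggest choosing $h$ and $\gamma$ together so as to minimize the error bound. Assume the hypotheses of Theorem 3, and suppose that a Bayes classifier $t$ satisfies $P\{|\omega_t(x)|<\gamma\}=O(\gamma)$. At any fixed confidence level and for a given $\gamma$, its width error is at most $L^*+O(\gamma+m^{-1/2})$.

Minimizing the covering bound then guarantees excess error $O(m^{-1/(d+2)})$. Minimizing the bound of Theorem 3 gives the following guarantees, as we see by comparison with $t$ at the listed width.

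| Dimension | Comparison width | Excess error |
|---|---|---|
| $1$ | $m^{-1/2}$ | $O\big(\sqrt{\ln\ln m/m}\big)$ |
| $2$ | $C(\ln m)^{3/4}/\sqrt m$ | $O\big((\ln m)^{3/4}/\sqrt m\big)$ |
| $d\ge3$ | $C(\ln m/m)^{1/d}$ | $O\big((\ln m/m)^{1/d}\big)$ |

For $d\ge2$ these widths are of the order of the matching radius, where the required control of the gap also follows from [8]. Comparable rates are known for dyadic decision trees [19].

## 5 Conclusions and open questions

For data with a density, the strength of a width bound depends on the dimension in a way that covering numbers do not detect. On the line the best bound is polynomial in the number of sample points per ball. In the plane it is a stretched exponential. From dimension three onwards it is, to first order, the probability that a ball is empty.

We have proved that $\sigma_*$ exists but have not found its value. With noisy labels, the upper and lower bounds in Theorems 2(a) and 4 do not match exactly. Our estimates are for fixed $d$, and it would be useful to know how large $k$ must be, as a function of $d$, before the gap is close to $e^{-k}$.

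## References

[1] L. Ambrosio, F. Stra and D. Trevisan, A PDE approach to a 2-dimensional matching problem. *Probability Theory and Related Fields* **173**, 2019.

[2] M. Anthony and J. Ratsaby, Maximal width learning of binary functions. *Theoretical Computer Science* **411**, 2010.

[3] M. Anthony and J. Ratsaby, Learning bounds via sample width for classifiers on finite metric spaces. *Theoretical Computer Science* **529**, 2014.

[4] Y. Ashlagi, R. Livni, S. Moran and T. Waknine, Margin in abstract spaces. arXiv:2603.07221, 2026.

[5] A. N. Bhagoji, D. Cullina and P. Mittal, Lower bounds on adversarial robustness from optimal transport. *NeurIPS*, 2019.

[6] J. Ding and M. Wirth, Correlation length of the two-dimensional random field Ising model via greedy lattice animal. *Duke Mathematical Journal* **172**, 2023.

[7] N. García Trillos and R. Murray, A new analytical approach to consistency and overfitting in regularized empirical risk minimization. *European Journal of Applied Mathematics* **28**, 2017.

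[8] N. García Trillos and D. Slepčev, On the rate of convergence of empirical measures in ∞-transportation distance. *Canadian Journal of Mathematics* **67**, 2015.

[9] L.-A. Gottlieb, A. Kontorovich and R. Krauthgamer, Efficient classification for metric data. *IEEE Transactions on Information Theory* **60**, 2014.

[10] Y. Imry and S.-K. Ma, Random-field instability of the ordered state of continuous symmetry. *Physical Review Letters* **35**, 1975.

[11] S. Janson, Random coverings in several dimensions. *Acta Mathematica* **156**, 1986.

[12] J. Komlós, P. Major and G. Tusnády, An approximation of partial sums of independent RV's, and the sample DF. I. *Zeitschrift für Wahrscheinlichkeitstheorie und verwandte Gebiete* **32**, 1975.

[13] A. Kontorovich and R. Weiss, A Bayes consistent 1-NN classifier. *AISTATS*, 2015.

[14] T. Leighton and P. Shor, Tight bounds for minimax grid matching with applications to the average case analysis of algorithms. *Combinatorica* **9**, 1989.

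[15] A. Maurer, Concentration of the missing mass in metric spaces. arXiv:2206.02012, 2022.

[16] R. Morris, R. Murray and K. Stinson, On the tradeoff between robustness and geometric accuracy in adversarial training. arXiv:2610.22955, 2026.

[17] F. Otto, M. Palmieri and C. Wagner, On minimizing curves in a Brownian potential. arXiv preprint, 2025.

[18] M. S. Pydi and V. Jog, The many faces of adversarial risk. arXiv:2201.08956, 2022.

[19] C. Scott and R. Nowak, Minimax-optimal classification with dyadic decision trees. *IEEE Transactions on Information Theory* **52**, 2006.

[20] F. Sentenac, N. Noiry, M. Lerasle, L. Ménard and V. Perchet, Online matching in geometric random graphs. arXiv preprint, 2023.

[21] P. W. Shor and J. E. Yukich, Minimax grid matching and empirical measures. *Annals of Probability* **19**, 1991.

[22] M. Talagrand, *Upper and Lower Bounds for Stochastic Processes*. Second edition, Springer, 2021.

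[23] L.-Y. Zou, The optimal sample complexity of agnostic PAC learning for partial concept classes. arXiv:2611.27946, 2026.
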